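# Assessing Multiscale, Multigranular Segmentations Without Ground Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the accuracy of a segmentation can be estimated from the image alone. There is a fixed finite set of classes with known densities, and measurements are independent given the scene. The scene, the segmentation algorithm and the densities are otherwise arbitrary. For maps drawn at a resolution of $b$ pixels, every category of classes falls into one of three types. The worst-case error in estimating accuracy either tends to zero with the image size at every resolution, or has exact order $b^{-1/2}$ whatever the image size, or stays bounded away from zero at all resolutions. A criterion involving a single pixel decides the type, and the categories of the first type are the unions of cells of a canonical finest legend. The same criterion gives the exact limiting minimax regret for competing with a slowly growing number of arbitrary algorithms. Linear independence of the densities does not suffice: for an invertible three-class model, no procedure can match the better of every two algorithms. The positive results are asymptotic existence statements, with no claim of computational efficiency.

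**Index Terms** - Accuracy assessment; categorical hierarchy; compound decision; land cover characterization; universal denoising.

## 1 Introduction

A segmentation is of limited use without a statement of its accuracy. In land cover characterization this statement is ordinarily obtained by visiting a probability sample of sites and comparing them with the map (Congalton 1991; Stehman and Foody 2019). Such reference data are expensive, and they must be collected again for each new scene. The distribution of measurements within each pure class, on the other hand, is often learned in advance. It is natural to ask how much these distributions reveal about the accuracy of the map in hand.

Kolaczyk, Ju, and Gopal (2005) introduced *mixlets*, which choose spatial resolution and categorical granularity together. They noted that the relationship between these two kinds of scale lacks a precise quantitative description. They also noted that their risk bound speaks only indirectly to the accuracy of the final map, and they called for a theory of accuracy in the multiscale, multigranular setting. We address both points through one question. At which resolutions, and for which categories, can the accuracy of *every* segmentation algorithm be estimated on *every* scene?

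The difficulty is that the map and its assessment use the same data. An arbitrary algorithm may react violently to a change in one pixel, and an arbitrary scene offers no replication. Nevertheless the question has a complete answer when the class densities are known and the pixels are conditionally independent. There is a single obstruction, which we call a *flat stratification*. It includes linear dependence among the densities as a special case, but it can also occur when they are linearly independent.

Section 2 describes the problem and related work. Section 3 states the two main theorems, on assessing one algorithm and on competing with many. Section 4 treats categorical hierarchies and data-driven partitions. Section 5 gives examples and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Background

### 2.1 Scenes, Maps, and Accuracy

The image has $N=n^2$ pixels, with $n$ a power of two. A *scene* is any assignment $\mathbf c=(c_1,\dots,c_N)$ of pure classes $c_i\in[L]=\{1,\dots,L\}$. Given the scene, the measurements $X=(X_1,\dots,X_N)$ are independent, and $X_i$ has density $g_{c_i}$ with respect to a $\sigma$-finite measure on a space $\mathcal X$. The densities are known and do not change with $N$. No spatial regularity is assumed. Upper bounds that hold for every scene also hold for random scenes, including those generated by a mixlet model.

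A *category* is a set $A\subseteq[L]$, such as the set of leaves below a node of a categorical tree. Let $b\le N$ be a power of four, and divide the image into dyadic quads of $b$ pixels. A *map of $A$ at resolution $b$* is a measurable function $a:\mathcal X^N\to\{0,1\}^N$ whose output is constant on each quad. Its realized accuracy is

$$\mathrm{Acc}=\frac1N\sum_{i=1}^N 1\{a_i(X)=1_A(c_i)\}.$$

The assessor knows the function $a$ and sees $X$, but sees no $c_i$. We study

$$\mathcal E_N(A,b)=\sup_a\ \inf_{\hat F}\ \max_{\mathbf c}\ E_{\mathbf c}\,|\hat F(X)-\mathrm{Acc}| .$$

A related task is to combine algorithms. Let $\mathcal V$ be a finite set of labels, and let $\ell:[L]\times\mathcal V\to[0,1]$ be a loss. For instance, $\mathcal V$ may be the nodes of a categorical tree, with $\ell$ charging both for false labels and for coarse ones. A measurable algorithm $a:\mathcal X^N\to\mathcal V^N$ has $\mathrm{Loss}(a)=N^{-1}\sum_i\ell(c_i,a_i(X))$. The minimax regret against $M$ algorithms is

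$$\mathcal R_{N,M}=\sup_{a^1,\dots,a^M}\ \inf_{\hat a}\ \max_{\mathbf c}\ \Big\{E_{\mathbf c}\mathrm{Loss}(\hat a)-\min_{t\le M}E_{\mathbf c}\mathrm{Loss}(a^t)\Big\},$$

where $\hat a$ ranges over all algorithms, possibly randomized.

### 2.2 Related Literature

Baraldi, Bruzzone, and Blonda (2005) and Foody (2022) propose methods for assessing maps with little or no reference data. Girard (2010) bounds the excess misclassification risk of a plug-in rule based on mixlets, under spatial regularity. None of these works seeks a guarantee for all algorithms and all scenes.

Our model is the compound decision model of Robbins (1951), which is also the setting of universal denoising (Weissman et al. 2005). There, linear independence of the densities yields unbiased estimates of loss, and these concentrate for restricted classes of denoisers (Ordentlich, Viswanathan, and Weinberger 2013). The closest work to ours is that of Ordentlich (2020), who asked whether one can do asymptotically as well as the better of two *arbitrary* denoisers. He showed that choosing by the unbiased estimate can fail, and he solved the problem for the binary symmetric channel by randomization. For Gaussian means, the risk estimate of Stein (1981) needs a weakly differentiable algorithm. The coupled bootstrap of Oliveira, Lei, and Tibshirani (2021) needs no smoothness, but it targets the expected loss at a raised noise level.

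Our upper bounds use the device of revealing a few true labels, known as pinning (Montanari 2008; Raghavendra and Tan 2012; see also Barbier and Panchenko 2022). Pinning shows that posterior correlations are small after a perturbation of the model. Here no labels are available, so the task is to decide when the perturbation can be removed. The link between stable gradients and large fluctuations is familiar from Chatterjee (2014). The lower bounds use random coding, with Poisson codebooks as in Li and Anantharam (2021). Our criterion is related to the vanishing of channel dispersion (Polyanskiy, Poor, and Verdú 2010).

## 3 The Limits of Assessment

### 3.1 Flat Stratifications

Consider a single pixel, with a random class $C$ and a measurement $Y$.

**Definition 1 (Flat stratification).** *A stratification is a random triple $(J,C,Y)$ in which $J$ takes finitely many values, $C\in[L]$, and $Y$ has density $g_C$ given $(J,C)$. It is flat if there are constants $\lambda_j>0$ such that, for every $j$,*

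$$P(J=j\mid Y)\in\{0,\lambda_j\}\quad\text{almost surely.}$$

Each stratum is a mixture of pure classes. Flatness says that a measurement may rule a stratum out, but otherwise leaves it with a fixed probability. This holds, for example, when different mixtures produce the same density.

We measure what a flat stratum can reveal about the class. For a category $A$, put

$$\delta_A=\sup_{\text{flat}}\ E\,\big|P(C\in A\mid Y,J)-P(C\in A\mid Y)\big| .$$

For a probability vector $p$ on $[L]$, let $r(p)=\min_v\sum_cp_c\,\ell(c,v)$, and put

$$V=\sup_{\text{flat}}\ E\,\big[\,r\big(P(C=\cdot\mid Y)\big)-r\big(P(C=\cdot\mid Y,J)\big)\big].$$

Thus $V$ is the largest reduction in Bayes risk obtainable by learning a flat stratum. Finally, say that $A$ has *identifiable area* if $\sum_cd_cg_c=0$ almost everywhere implies $\sum_{c\in A}d_c=0$.

### 3.2 Spatial Resolution and Categorical Granularity

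**Theorem 1.** *In the model of Section 2.1, every category $A$ satisfies*

$$\mathcal E_N(A,b)\ \ge\ \frac{\delta_A}{26\sqrt b}\quad\text{for all } b\le N,\qquad\qquad \limsup_{N\to\infty}\mathcal E_N(A,1)\le\delta_A. \tag{1}$$

*Moreover, exactly one of the following holds, with positive constants $\gamma,\gamma'$ depending only on $A$ and the densities.*

- *Type I: $\delta_A=0$. Then $\max_b\mathcal E_N(A,b)\to0$ as $N\to\infty$.*
- *Type II: $\delta_A>0$ and $A$ has identifiable area. Then $\gamma b^{-1/2}\le\mathcal E_N(A,b)\le\gamma' b^{-1/2}$ for all $b\le N$.*
- *Type III: $A$ does not have identifiable area. Then $\mathcal E_N(A,b)\ge\gamma$ for all $b\le N$.*

For a category of type I, assessment places no limit on spatial resolution. For type II, assessing every map to within $\epsilon$ requires quads of order $\epsilon^{-2}$ pixels, and a larger image does not help. For type III, spatial aggregation does not remove the error.

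The role of flatness can be described informally. Suppose two explanations of an image disagree about a positive fraction of the pixels. Their log-likelihood ratio will ordinarily fluctuate widely with the noise, so that near ties are rare and the data select one of them. Under a flat stratification these fluctuations are absent, and ties occur with constant probability at every image size. The upper bound in (1) shows that ties have no other source, however complicated the scene.

### 3.3 Competing with Arbitrary Algorithms

**Theorem 2.** *In the model of Section 2.1, for all $N$ and $M$,*

$$\mathcal R_{N,M}\ \ge\ V-(1+\sqrt L)\,M^{-1/3}.$$

*If $\log\log(3M_N)=o(\log N)$, then $\limsup_N\mathcal R_{N,M_N}\le V$. This upper bound remains true with the minimum over algorithms moved inside the expectation. In particular, if also $M_N\to\infty$, then*

$$\lim_{N\to\infty}\mathcal R_{N,M_N}=V .$$

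So the price of not knowing which algorithm suits the scene is given by a formula involving one pixel. When $V=0$, one can asymptotically match the best of any fixed number of algorithms, or of polynomially many. Section 5 gives linearly independent densities for which $V=1/2$ under misclassification loss, and for which even two algorithms cannot be matched. Hence Ordentlich's question has a negative answer for some invertible channels.

## 4 Assessing Multiscale, Multigranular Segmentations

### 4.1 The Finest Assessable Legend

A *legend* is a partition of $[L]$ into categories.

**Proposition 1.** *(a) There is a unique legend $\mathcal K^*$ such that a category is of type I if and only if it is a union of cells of $\mathcal K^*$.*

*(b) Suppose $\int\min_cg_c>0$. Then $A$ is of type I if and only if the linear spans of $\{g_c:c\in A\}$ and $\{g_c:c\notin A\}$ intersect only in zero.*

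Thus the densities themselves determine a finest granularity, against which the nodes of a user's tree can be checked. Part (b) covers the bounded-ratio densities of Kolaczyk, Ju, and Gopal (2005). It also covers finite Gaussian mixtures. If each class has a Gaussian component that no other class uses, the densities are linearly independent (Yakowitz and Spragins 1968), and every category is of type I.

### 4.2 Data-Driven Partitions

Pixel-wise agreement is not the only accuracy of interest. Let $\kappa(c)$ be the cell of $\mathcal K^*$ containing $c$. For a region $R$, let $\theta_R$ be the vector of true proportions of these cells in $R$. Call a family of quantities $F(\mathbf c,X)$ *assessable* if $\sup_F\inf_{\hat F}\max_{\mathbf c}E_{\mathbf c}|\hat F(X)-F|\to0$ as $N\to\infty$.

**Theorem 3.** *In the model of Section 2.1, the following families are assessable.*

*(a) For fixed $b$, all quantities*

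$$F=\frac bN\sum_Qs_Q\big(X,(\kappa(c_i))_{i\in Q}\big),$$

*where $Q$ ranges over the quads of $b$ pixels and the $s_Q$ are measurable with values in $[0,1]$.*

*(b) All quantities*

$$F=\sum_{R\in\mathcal P(X)}\frac{|R|}N\,\sigma_R(X,\theta_R),$$

*where $\mathcal P(X)$ is any measurably chosen recursive dyadic partition, and the $\sigma_R$ are measurable, take values in $[0,1]$, and are 1-Lipschitz in $\theta_R$ for the $\ell_1$ norm.*

With $b=1$, part (a) gives every entry of the confusion matrix against $\mathcal K^*$. It therefore gives user's and producer's accuracies when their denominators stay away from zero. With larger $b$ it gives, for example, the fraction of quads labeled by the finest tree node containing all cells present in them. Part (b) gives the realized total variation error of the mixing weights of a fitted mixlet, aggregated to $\mathcal K^*$, whatever rule selected the model.

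## 5 Illustrations

**A land cover hierarchy.** Take the classes *conifer, hardwood, brush, grass*, with the first two forming *forest* and the last two *non-forest*. Suppose the densities $g_1,\dots,g_4$ are everywhere positive, and that each row below lists their only linear relation. Theorem 1 and Proposition 1(b) give the following types.

| Relation | conifer, hardwood | brush | grass | forest, non-forest |
|---|---|---|---|---|
| none | I | I | I | I |
| $g_1=g_2$ | III | I | I | I |
| $g_1-g_2=g_3-g_4$ | III | III | III | II |
| $2g_2=g_1+g_3$ | III | III | I | III |

In the third row, forest maps can be assessed, but only at the cost of spatial resolution. In the fourth, grass can be assessed although its parent cannot. A coarser label is therefore not always a safer one.

**Three overlapping classes.** Let $L=3$ and $\mathcal X=\{1,2,3\}$, with indices taken modulo 3. Put $g_c(c)=q_c$ and $g_c(c+1)=1-q_c$, where $0<q_c<1$. The determinant is $\prod q_c+\prod(1-q_c)>0$, so the densities are always linearly independent. We claim that all categories are of type I unless

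$$q_1q_2q_3=(1-q_1)(1-q_2)(1-q_3), \tag{2}$$

and that under (2) every nonempty proper category is of type II.

Consider a flat stratification, and let $f$ be the density of $Y$. We may assume $f>0$, since otherwise only one class occurs. A stratum compatible with all three measurements has density $f$. By linear independence it has the same class proportions as the whole, and so reveals nothing.

Any other stratum consists of one class $c$, and flatness forces $q_c/(1-q_c)=f(c)/f(c+1)$. Let $\Lambda_c$ be the sum of the $\lambda_j$ over such strata. Since posterior probabilities sum to one, $\Lambda_1+\Lambda_2=\Lambda_2+\Lambda_3=\Lambda_3+\Lambda_1$. So either no such strata occur, or they occur for all three classes. In the second case, multiplying the three ratios gives (2).

Conversely, under (2) choose $f$ with these ratios. Draw $Y$ from $f$, and let $J=C$ be uniform on $\{Y-1,Y\}$. This is a flat stratification, and it shows that $\delta_A>0$ for every nonempty proper $A$.

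Under (2) and misclassification loss, the Bayes risk is $1/2$ given $Y$ and zero given $(Y,J)$. The risk given $Y$ never exceeds $1/2$, so $V=1/2$. Section 7.4 also shows that

$$\mathcal R_{N,2}\ge\frac1{4e^2}\quad\text{for every }N. \tag{3}$$

When the $q_c$ share a value $q$, assessment at pixel resolution is thus possible exactly when $q\ne1/2$. Methods that perturb the image face a basic obstacle here, since altering any measurement may produce an image that is impossible under the true scene.

## 6 Discussion

For known densities and conditionally independent pixels, the results settle which categories can be assessed at which resolutions. They also give the exact limiting cost of competing with slowly growing families of algorithms.

Several limitations remain. The upper bounds in (1) and Theorems 2 and 3 come from the minimax theorem, so we do not supply efficient procedures. Their proof searches over only about $\log\log N$ scales and then uses compactness, so it gives no useful rate. The lower bounds use contrived algorithms and scenes. They rule out universal guarantees, but a particular algorithm may still be assessable. Finally, the bounds in (1) differ by a constant factor when $\delta_A>0$. Rates, efficient procedures, estimated densities and spatially dependent noise are natural next questions.

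## 7 Appendix

Let $G=\sum_cg_c$, and discard the set where $G=0$. For $\pi$ in the probability simplex $\Delta$ on $[L]$, write

$$f_\pi=\sum_c\pi_cg_c,\qquad u_\pi=f_\pi/G\in[0,1],\qquad p_\pi(y)=\big(\pi_cg_c(y)/f_\pi(y)\big)_{c\in[L]} .$$

The last vector is set to a fixed element of $\Delta$ when $f_\pi(y)=0$. Departure from flatness will be measured by the bounded continuous function

$$\Psi(\pi,\pi')=\sum_c\pi'_c\iint\big|u_{\pi'}(y)u_\pi(z)-u_{\pi'}(z)u_\pi(y)\big|\,g_c(y)g_c(z)\,dy\,dz .$$

Constants $C_L$ depend only on $L$. Sections 7.1–7.3 apply to any number $N$ of sites.

### 7.1 Every Prior Is Nearly Flat at Some Scale

Let $\mathbf c$ have an arbitrary prior $\mu$. Let $i_0,i_1,\dots,i_{N-1}$ be an independent, uniformly random ordering of the pixels, and include it in every conditioning in this subsection. Put $S_k=\{i_1,\dots,i_k\}$, and define

- $\pi_k^-$: the law of $c_{i_0}$ given the measurements outside $S_k\cup\{i_0\}$;
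- $\pi_k^+$: the law of $c_{i_0}$ given the measurements outside $\{i_0\}$ and the labels $\mathbf c_{S_k}$.

The sequence $\dots,\pi_1^-,\pi_0^-=\pi_0^+,\pi_1^+,\dots$ is a martingale. Also, $\pi_k^+$ is unchanged if $X_{S_k}$ is dropped from its conditioning.

**Lemma 1.** *Let $m,k_0\ge1$ be integers, let $k_{t+1}=2mk_t^2$, and suppose $N>k_m$. For every prior $\mu$ there is a nonrandom $k'\in\{k_1,\dots,k_m\}$ with*

$$E\,\Psi(\pi_{k'}^-,\pi_{k'}^+)\le C_L\,m^{-1/8}.$$

*Proof. Step 1: a stable range of scales.* By orthogonality of martingale increments, $E\|\pi_k^+-\pi_k^-\|_2^2$ is nondecreasing in $k$ and at most one. Hence some consecutive pair $k=k_t$, $k'=k_{t+1}$ satisfies

$$E\|\pi^+_{k'}-\pi^+_k\|_2^2+E\|\pi^-_{k'}-\pi^-_k\|_2^2\le1/m. \tag{4}$$

Let $\pi$ be any of these four posteriors. Given its conditioning variables, $X_{i_0}$ has density $f_\pi$. So $u_\pi(X_{i_0})>0$ almost surely, and $E[1/u_\pi(X_{i_0})]\le\int G=L$. Also $|u_\pi-u_{\pi'}|\le\|\pi-\pi'\|_2$.

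The inequality $\log(1+x)\le4x^{1/4}$ gives

$$(\log u-\log u')^2\le16\,\{|u-u'|/\min(u,u')\}^{1/2}.$$

By Cauchy–Schwarz and (4), for either sign,

$$E\big(\log u_{\pi_k^\pm}(X_{i_0})-\log u_{\pi_{k'}^\pm}(X_{i_0})\big)^2\le16\sqrt{2L}\;m^{-1/4}. \tag{5}$$

*Step 2: a small function with a stable gradient.* Put $S=S_k$ and $T=\{i_0,i_{k+1},\dots,i_{k'}\}$. Then $K=|T|\ge mk^2$. For $i\in T$, define four posteriors for $c_i$:

| Posterior | Conditioning variables |
|---|---|
| $\beta_i^-$ | measurements outside $S\cup\{i\}$ |
| $\beta_i^+$ | measurements outside $S\cup\{i\}$, and $\mathbf c_S$ |
| $\tilde\beta_i^-$ | measurements outside $S\cup T$ |
| $\tilde\beta_i^+$ | measurements outside $S\cup T$, and $\mathbf c_{(S\cup T)\setminus\{i\}}$ |

By symmetry of the ordering, each member $i$ of $T$ yields the joint law of $(\pi_k^\pm,\pi_{k'}^\pm,c_{i_0},X_{i_0})$. Set

$$\rho_i=\log\big(u_{\beta_i^+}/u_{\beta_i^-}\big),\qquad\tilde\rho_i=\log\big(u_{\tilde\beta_i^+}/u_{\tilde\beta_i^-}\big).$$

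By (5), $E(\rho_i(X_i)-\tilde\rho_i(X_i))^2\le C_Lm^{-1/4}$.

Let $D$ be minus the logarithm of the posterior probability of the actual value of $\mathbf c_S$, given the measurements outside $S$. There are at most $L^k$ possible values, so $P(D>k\log L+x)\le e^{-x}$. Hence $ED^2\le C_Lk^2$. For each $i\in T$, Bayes' rule gives

$$D=D_i-\rho_i(X_i), \tag{6}$$

where $D_i$ is defined like $D$ but with $X_i$ omitted.

*Step 3: the gradient must be small.* Let $\mathcal G$ be generated by the ordering, the scene, and the measurements outside $S\cup T$. Given $\mathcal G$, the variables $X_i$, $i\in T$, are independent, the functions $\tilde\rho_i$ are fixed, and $D$ is a function of $X_T$. Put

$$H=D+\sum_{i\in T}\tilde\rho_i(X_i).$$

By (6), $H+\rho_i(X_i)-\tilde\rho_i(X_i)$ does not depend on $X_i$.

The Efron–Stein inequality states that a square-integrable function $H$ of independent variables satisfies $\operatorname{Var}H\le\sum_iE(H-H_i)^2$, whenever each $H_i$ does not depend on the $i$th variable (Boucheron, Lugosi, and Massart 2013, Chapter 3). Therefore $E\operatorname{Var}(H\mid\mathcal G)\le C_LKm^{-1/4}$. Since $H-D$ is a sum of conditionally independent terms,

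$$K\,E\operatorname{Var}\big(\tilde\rho_{i_0}(X_{i_0})\mid\mathcal G\big)=E\operatorname{Var}(H-D\mid\mathcal G)\le C_L\big(Km^{-1/4}+k^2\big).$$

As $K\ge mk^2$, the expected conditional variance of $\tilde\rho_{i_0}(X_{i_0})$ is at most $C_Lm^{-1/4}$.

Finally, let $Z$ be a conditionally independent copy of $X_{i_0}$ given $\mathcal G$. Given $(\pi_{k'}^-,\pi_{k'}^+)$, the class $c_{i_0}$ has law $\pi_{k'}^+$. Since $|v-v'|\le|\log v-\log v'|$ on $(0,1]$,

$$E\,\Psi(\pi_{k'}^-,\pi_{k'}^+)\le E\,|\tilde\rho_{i_0}(X_{i_0})-\tilde\rho_{i_0}(Z)|\le C_Lm^{-1/8}.\qquad\blacksquare$$

### 7.2 From Nearly Flat to Flat

For a continuous function $\phi$ on $\Delta\times\Delta$, define

$$\Gamma(\pi,\pi')=\int\phi\big(p_{\pi'}(y),p_\pi(y)\big)f_{\pi'}(y)\,dy,$$

$$\phi^*=\sup_{\text{flat}}E\,\phi\big(P(C=\cdot\mid Y,J),\,P(C=\cdot\mid Y)\big).$$

**Lemma 2.** *For every $\epsilon>0$ there is $\eta>0$ such that any random pair $(\pi,\pi')$ in $\Delta^2$ with $E[\pi'\mid\pi]=\pi$ and $E\Psi(\pi,\pi')\le\eta$ satisfies $E\Gamma(\pi,\pi')\le\phi^*+\epsilon$.*

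*Proof.* Otherwise, take a sequence of counterexamples with $\eta\to0$, and pass to a weak limit $(\pi,\pi')$. Testing against continuous functions of $\pi$ shows that the limit satisfies $E[\pi'\mid\pi]=\pi$. Hence $\operatorname{supp}\pi'\subseteq\operatorname{supp}\pi$ almost surely. Also $\Psi(\pi,\pi')=0$ almost surely.

By dominated convergence, the bounded function $\Gamma$ is continuous at every pair with $\operatorname{supp}\pi'\subseteq\operatorname{supp}\pi$. So $E\Gamma\ge\phi^*+\epsilon$ in the limit. We show that instead $E[\Gamma\mid\pi]\le\phi^*$.

Fix $\pi$. The conditional law of $\pi'$ has mean $\pi$. It is carried by the compact set on which $\operatorname{supp}\pi'\subseteq\operatorname{supp}\pi$ and $\Psi(\pi,\pi')=0$. By Carathéodory's theorem we may replace it by a finitely supported law on that set, preserving the means of both $\pi'$ and $\Gamma(\pi,\pi')$. Let this law put mass $\alpha_l>0$ on $\pi^l$.

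Draw $I$ with probabilities $\alpha_l$, then $C$ from $\pi^I$, then $Y$ from $g_C$. Suppose $\pi_c^l>0$. Because $\Psi(\pi,\pi^l)=0$, the ratio $f_{\pi^l}/f_\pi$ equals a constant $\omega_{lc}>0$ almost everywhere on $\{g_c>0\}$. Put $J=(I,\omega_{IC})$.

Since $J$ is a function of $(I,C)$, the triple $(J,C,Y)$ is a stratification. Since $\omega_{IC}=f_{\pi^I}(Y)/f_\pi(Y)$ almost surely,

$$P\big(J=(l,\omega)\mid Y\big)=\alpha_l\,\omega\;1\{f_{\pi^l}(Y)=\omega f_\pi(Y)\},$$

so it is flat. The pairs $(Y,J)$ and $(Y,I)$ determine each other, so the posterior of $C$ given $(Y,J)$ is $p_{\pi^I}(Y)$. The posterior given $Y$ is $p_\pi(Y)$. Thus $\sum_l\alpha_l\Gamma(\pi,\pi^l)\le\phi^*$. $\blacksquare$

### 7.3 Upper Bounds

A *score* is a quantity $F=N^{-1}\sum_is_i(X,c_i)$, with measurable $s_i$ taking values in $[0,1]$. Consider $M$ scores $F^1,\dots,F^M$, with $\log\log(3M)=o(\log N)$.

Fix $\phi$ and $\epsilon>0$. Take $\eta$ from Lemma 2, and choose $m$ so that the bound in Lemma 1 is at most $\eta$. Let $k_0=\lceil2\epsilon^{-2}\log(2M)\rceil$. Then $k_m\le(2mk_0)^{2^m}=N^{o(1)}$, so $k_m\le\epsilon N$ and $k_m<N$ for large $N$. This threshold does not depend on the prior or the scores.

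Fix a prior. Let $k$ be the index supplied by Lemma 1, and let $S$ be an independent uniform $k$-subset of the pixels. For $i\notin S$, let $p_i^-$ be the posterior of $c_i$ given $(S,X_{S^c})$. Let $p_i^+$ be its posterior given $(S,X,\mathbf c_S)$.

At $i=i_0$ these posteriors are $p_{\pi_k^\pm}(X_{i_0})$, so the expectation of $\phi(p_{i_0}^+,p_{i_0}^-)$ equals $E\Gamma(\pi_k^-,\pi_k^+)$. Given $S$, the pixel $i_0$ is uniform outside $S$. The two lemmas therefore give

$$E\,\frac1{N-k}\sum_{i\notin S}\phi(p_i^+,p_i^-)\le\phi^*+\epsilon. \tag{7}$$

Let $F_S^t$ be the average of the terms of $F^t$ over $S$. Given $(\mathbf c,X)$, the difference $F^t_S-F^t$ is sub-Gaussian with variance parameter $1/(4k)$, by the bound of Hoeffding (1963) for sampling without replacement. Hence

$$E\max_t|F^t_S-F^t|\le\{\log(2M)/(2k)\}^{1/2}\le\epsilon/2.$$

Put $\bar F^t=E[F^t\mid S,X,\mathbf c_S]$. Since $F_S^t$ is a function of these conditioning variables, Jensen's inequality gives

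$$E\max_t|F^t-\bar F^t|\le2E\max_t|F^t-F_S^t|\le\epsilon. \tag{8}$$

*Assessment.* Let $M=1$, and suppose each $s_i(X,\cdot)$ is constant on the cells of a legend $\mathcal K$. Take

$$\phi(p',p)=\tfrac12\sum_{A\in\mathcal K}|p'(A)-p(A)|,\qquad\hat F=\frac1N\sum_{i\notin S}\sum_cs_i(X,c)\,p_i^-(c).$$

The estimator $\hat F$ uses no labels, and

$$|\bar F-\hat F|\le k/N+N^{-1}\sum_{i\notin S}\phi(p_i^+,p_i^-).$$

By (7) and (8), its Bayes risk is at most $\phi^*+3\epsilon$. Averaging $\hat F$ over $S$ does not increase this risk.

There are finitely many scenes, and the set of vectors dominating the risk function of some estimator is convex. By the separating hyperplane theorem, the minimax risk equals the supremum of the Bayes risks. We conclude that

$$\limsup_{N\to\infty}\ \sup_F\ \inf_{\hat F}\ \max_{\mathbf c}E_{\mathbf c}|\hat F-F|\le\phi^*, \tag{9}$$

the supremum being over scores that respect $\mathcal K$. For $\mathcal K=\{A,A^c\}$ we have $\phi^*=\delta_A$. This proves the upper bound in (1).

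*Competition.* Take $F^t=\mathrm{Loss}(a^t)$ and $\phi(p',p)=r(p)-r(p')$, so that $\phi^*=V\ge0$. For $i\notin S$, let $\hat a_i$ be a Bayes label for $p_i^-$. Label $S$ arbitrarily. Then

$$E\,\mathrm{Loss}(\hat a)\le\frac kN+E\,\frac1N\sum_{i\notin S}r(p_i^-),\qquad\min_t\bar F^t\ge\frac1N\sum_{i\notin S}r(p_i^+).$$

By (7) and (8), $E[\mathrm{Loss}(\hat a)-\min_tF^t]\le V+3\epsilon$ under the prior. The same minimax argument, now over randomized algorithms, proves the upper bound in Theorem 2.

### 7.4 Lower Bounds

Fix a flat stratification, with $\alpha_j=P(J=j)>0$. Let $f$ be the density of $Y$, and let $U_j=\{y:P(J=j\mid Y=y)=\lambda_j\}$. Stratum $j$ has density $(\lambda_j/\alpha_j)f1_{U_j}$, and $\sum_j\lambda_j1_{U_j}=1$ for $f$-almost every $y$. Write $p(y,j)$ for the posterior of $C$ given $Y=y$ and $J=j$.

For a word $w=(w_1,\dots,w_N)$ of strata, put $\alpha_w=\prod_i\alpha_{w_i}$ and $\lambda_w=\prod_i\lambda_{w_i}$. Let $\mu_w$ be the prior under which the $c_i$ are independent, with $c_i$ drawn from stratum $w_i$. Call $w$ *compatible* with $x$ if $x_i\in U_{w_i}$ for all $i$.

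A *codebook of intensity $\tau$* contains $n_w$ copies of each word $w$, where the $n_w$ are independent Poisson variables with means $\tau\lambda_w$. It defines the finite measure on scenes

$$\mu=\sum_wn_w\,\frac{\alpha_w}{\lambda_w}\,\mu_w,$$

whose total mass $|\mu|$ has expectation $\tau$. Let $\nu(x)$ be the number of words in the codebook compatible with $x$, counted with multiplicity. Two facts follow from the definitions.

1. Under $\mu$, the data have unnormalized density $\nu(x)f^{\otimes N}(x)$. The posterior of $c_i$ is the plain average of $p(x_i,w_i)$ over the compatible words.
2. For $f^{\otimes N}$-almost every $x$, the count $\nu(x)$ is Poisson with mean $\tau$. Given the count, the compatible words are independent, and their letters are independent with laws $P(J=\cdot\mid Y=x_i)$.

*Assessment.* Take two independent codebooks of intensity one. Let $\mathcal B$ be the set of $x$ for which each codebook has exactly one compatible word, say $w$ and $w'$. On $\mathcal B$, put

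$$\xi_i=p(x_i,w_i)(A)-p(x_i,w_i')(A).$$

Define a map by setting $a_i=1$ on a quad $Q$ exactly when $\sum_{i\in Q}\xi_i>0$. Off $\mathcal B$, set $a=0$.

On $\mathcal B$, the posterior means of $\mathrm{Acc}$ under the two measures $\mu^1,\mu^2$ differ by $N^{-1}\sum_Q|\sum_{i\in Q}\xi_i|$. By Jensen's inequality, the two posterior expected errors of any estimate sum to at least this amount. By fact 1,

$$(|\mu^1|+|\mu^2|)\,\mathcal E_N(A,b)\ge\int_{\mathcal B}\frac1N\sum_Q\Big|\sum_{i\in Q}\xi_i\Big|\,f^{\otimes N}.$$

Average over the codebooks. By fact 2,

$$2\,\mathcal E_N(A,b)\ge e^{-2}\,E\Big|b^{-1}\sum_{i\le b}\xi_i\Big|.$$

Here the $\xi_i$ are independent copies of $\xi=p(Y,J)(A)-p(Y,J')(A)$, with $J,J'$ independent and identically distributed given $Y$.

The variable $\xi$ is symmetric. Khintchine's inequality, with the constant $3^{-1/2}$ obtained from fourth moments, gives

$$E\Big|\sum_{i\le b}\xi_i\Big|\ge3^{-1/2}E\Big(\sum_{i\le b}\xi_i^2\Big)^{1/2}\ge(b/3)^{1/2}E|\xi|.$$

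Jensen's inequality gives $E|\xi|\ge E|P(C\in A\mid Y,J)-P(C\in A\mid Y)|$. Since $2\sqrt3\,e^2<26$, taking the supremum over flat stratifications proves the lower bound in (1).

*Competition.* Take $M$ independent codebooks of intensity $\tau$, with measures $\mu^1,\dots,\mu^M$. Let $a^t$ be a Bayes algorithm for $\mu^t$, and write $B(\cdot)$ for the unnormalized Bayes risk. Integrating the regret against each $\mu^t$ and summing gives

$$\mathcal R_{N,M}\sum_t|\mu^t|\ \ge\ B\Big(\sum_t\mu^t\Big)-\sum_tB(\mu^t). \tag{10}$$

Let $J_0,J_1,\dots$ be independent copies of $J$ given $Y$, and let $\nu$ be an independent Poisson variable with mean $\tau$. Define

$$\bar r(\tau)=E\,r\Big(\frac1{1+\nu}\sum_{l=0}^\nu p(Y,J_l)\Big).$$

Facts 1 and 2, together with the identity $E[\nu h(\nu)]=\tau Eh(1+\nu)$, show that a codebook of intensity $\tau$ has expected Bayes risk $\tau\bar r(\tau)$. The union of the $M$ codebooks has intensity $M\tau$. Averaging (10) thus yields

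$$\mathcal R_{N,M}\ge\bar r(M\tau)-\bar r(\tau).$$

Since $P(\nu>0)\le\tau$, we have $\bar r(\tau)\le E\,r(p(Y,J))+\tau$. The function $r$ is 1-Lipschitz in total variation, and $E(1+\nu)^{-1}\le1/\tau$. Bounding the variance of the average, with $M\tau$ in place of $\tau$, gives

$$\bar r(M\tau)\ge E\,r\big(P(C=\cdot\mid Y)\big)-\{L/(M\tau)\}^{1/2}.$$

The choice $\tau=M^{-1/3}$ proves the lower bound in Theorem 2.

For (3), use the stratification of Section 5 with $M=2$ and $\tau=1$. By concavity of $r$, the right side of (10) is the integral of a nonnegative function of $x$. On $\mathcal B$ this function is the fraction of pixels at which $w$ and $w'$ disagree, which has mean $1/2$. Hence $2\mathcal R_{N,2}\ge e^{-2}/2$.

### 7.5 Remaining Proofs

*Completion of Theorem 1.* Suppose $d\ne0$ and $\sum_cd_cg_c=0$. Then $\sum_cd_c=0$, so for small $\epsilon>0$ the vectors

$$\pi^{1}_c=(1+\epsilon d_c)/L,\qquad\pi^{2}_c=(1-\epsilon d_c)/L \tag{11}$$

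lie in $\Delta$ and give the same density. As two equally likely strata they form a flat stratification.

If $\sum_{c\in A}d_c\ne0$, this stratification shows that $\delta_A>0$. So the three types are mutually exclusive. In the same case, draw the $c_i$ independently from either $\pi^1$ or $\pi^2$. The data have the same law in both cases, while the constant map $a\equiv1$ has mean accuracy $\pi^1(A)$ or $\pi^2(A)$. Hence $\mathcal E_N(A,b)\ge|\pi^1(A)-\pi^2(A)|/2$. This proves the claim for type III.

Suppose $A$ has identifiable area. Then $1_A$ is orthogonal to the kernel of the Gram matrix $(\int g_cg_{c'}/G)_{c,c'}$, and so lies in its range. A linear combination $h_A$ of the bounded functions $g_c/G$ therefore satisfies $\int h_Ag_c=1_A(c)$ for all $c$. Use

$$\hat F=\frac1N\sum_i\big\{1-a_i+(2a_i-1)h_A(X_i)\big\}.$$

Its error is at most $N^{-1}\sum_Q|\sum_{i\in Q}(h_A(X_i)-1_A(c_i))|$, which has mean at most $\|h_A\|_\infty b^{-1/2}$. With (1), this proves the claim for type II. The claim for type I follows from (1), since $\mathcal E_N(A,b)\le\mathcal E_N(A,1)$. $\blacksquare$

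*Proof of Proposition 1.* (a) Let $\mathcal S$ be the space of functions $s$ on $[L]$ such that $E[s(C)\mid Y,J]=E[s(C)\mid Y]$ in every flat stratification. It contains the constants, and $A$ is of type I exactly when $1_A\in\mathcal S$.

Let $s,s'\in\mathcal S$. To show that $ss'\in\mathcal S$, we may add a constant and assume $s>0$. Reweight a flat stratification by $s(C)/Es(C)$. The result is a stratification, and $P(J=j\mid Y)$ is unchanged because $s\in\mathcal S$. So it is flat, and the defining property of $s'$ gives

$$\frac{E[ss'(C)\mid Y,J]}{E[s(C)\mid Y,J]}=\frac{E[ss'(C)\mid Y]}{E[s(C)\mid Y]}.$$

The denominators agree, so $ss'\in\mathcal S$. An algebra of functions on a finite set that contains the constants consists of the functions constant on the cells of a unique partition. This partition is $\mathcal K^*$.

(b) In a flat stratification, every $U_j$ contains $\{\min_cg_c>0\}$ up to a null set. Hence $\sum_j\lambda_j=1$. This forces every $U_j$ to have full measure under $f$, so all strata have density $f$.

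The vector $d=P(C=\cdot\mid J=j)-P(C=\cdot)$ then satisfies $\sum_cd_cg_c=0$. If the two spans meet only in zero, $\sum_{c\in A}d_cg_c=0$, and so $\delta_A=0$. If they meet nontrivially, some $d$ has $\sum_cd_cg_c=0$ but $\sum_{c\in A}d_cg_c\ne0$. Then (11) gives $\delta_A>0$. $\blacksquare$

*Proof of Theorem 3.* (a) Regard each quad as one site, with class $(C_1,\dots,C_b)$, measurement $(Y_1,\dots,Y_b)$, and product densities. Let $\mathcal S_b$ be the corresponding algebra.

Take a flat stratification of this model, and condition on all $Y_{l'}$ with $l'\ne l$. For almost every value of these variables, $(J,C_l,Y_l)$ is a flat stratification of the original model. So $s(C_l)\in\mathcal S_b$ for every $s\in\mathcal S$.

Because $\mathcal S_b$ is an algebra, it contains every function of $(\kappa(C_1),\dots,\kappa(C_b))$. For the legend defined by this vector, $\phi^*=0$. Now apply (9) with $N/b$ sites.

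(b) Fix $b$. Each region of $\mathcal P(X)$ with at most $b$ pixels lies in one quad of $b$ pixels. The total contribution of these regions has the form in part (a), and can be estimated with vanishing error.

Every larger region $R$ is a union of such quads. Let $\hat\theta_R$ be the average of $(h_A(X_i))_{A\in\mathcal K^*}$ over $R$. These functions exist because categories of type I have identifiable area. Replace $\theta_R$ in $\sigma_R$ by the Euclidean projection of $\hat\theta_R$ onto the simplex. By the triangle inequality, the total error from the larger regions is at most

$$\sqrt L\,\frac bN\sum_Q\|\hat\theta_Q-\theta_Q\|_2 .$$

This bound does not involve $\mathcal P(X)$, and its mean is $O(b^{-1/2})$ uniformly in $N$ and the scene. Let $N\to\infty$ and then $b\to\infty$. $\blacksquare$

## References

Baraldi, A., Bruzzone, L., and Blonda, P. (2005), "Quality assessment of classification and cluster maps without ground truth knowledge," *IEEE Transactions on Geoscience and Remote Sensing,* 43, 857–873.

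Barbier, J. and Panchenko, D. (2022), "Strong replica symmetry in high-dimensional optimal Bayesian inference," *Communications in Mathematical Physics,* 393, 1199–1239.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities,* Oxford: Oxford University Press.

Chatterjee, S. (2014), *Superconcentration and Related Topics,* Cham: Springer.

Congalton, R.G. (1991), "A review of assessing the accuracy of classifications of remotely sensed data," *Remote Sensing of Environment,* 37, 35–46.

Foody, G.M. (2022), "Global and local assessment of image classification quality on an overall and per-class basis without ground reference data," *Remote Sensing,* 14, 5380.

Girard, R. (2010), "Plugin procedure in segmentation and application to hyperspectral image segmentation," arXiv:1002.3744.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association,* 58, 13–30.

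Kolaczyk, E.D., Ju, J., and Gopal, S. (2005), "Multiscale, multigranular statistical image segmentation," *Journal of the American Statistical Association,* 100, 1358–1369.

Li, C.T. and Anantharam, V. (2021), "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Transactions on Information Theory,* 67, 2624–2651.

Montanari, A. (2008), "Estimating random variables from random sparse observations," *European Transactions on Telecommunications,* 19, 385–403.

Oliveira, N.L., Lei, J., and Tibshirani, R.J. (2021), "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," arXiv:2111.09447.

Ordentlich, E. (2020), "Denoising as well as the best of any two denoisers," arXiv:2007.05905.

Ordentlich, E., Viswanathan, K., and Weinberger, M.J. (2013), "Twice-universal denoising," *IEEE Transactions on Information Theory,* 59, 526–545.

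Polyanskiy, Y., Poor, H.V., and Verdú, S. (2010), "Channel coding rate in the finite blocklength regime," *IEEE Transactions on Information Theory,* 56, 2307–2359.

Raghavendra, P. and Tan, N. (2012), "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms,* 373–387.

Robbins, H. (1951), "Asymptotically subminimax solutions of compound statistical decision problems," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability,* 131–148.

Stehman, S.V. and Foody, G.M. (2019), "Key issues in rigorous accuracy assessment of land cover products," *Remote Sensing of Environment,* 231, 111199.

Stein, C. (1981), "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics,* 9, 1135–1151.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M.J. (2005), "Universal discrete denoising: known channel," *IEEE Transactions on Information Theory,* 51, 5–28.

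Yakowitz, S.J. and Spragins, J.D. (1968), "On the identifiability of finite mixtures," *Annals of Mathematical Statistics,* 39, 209–214.
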